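# From Sontag to Cardano, and No Further: An Abel–Ruffini Theorem for Universal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sontag's universal controller uses a square root, and the Cardano–Lyapunov controller uses cube roots. We ask how far formulas by radicals can go. We assume that the derivative of a control Lyapunov function (CLF) is a convex polynomial of degree at most $d$ in $m$ inputs, with $d$ even. We seek one formula in its coefficients that makes it negative whenever some input does. Square roots suffice if $d=2$ or $(m,d)=(1,4)$. Adding cube roots is necessary and sufficient if $(m,d)=(1,6)$, $(1,8)$ or $(2,4)$. In every other case no formula by radicals exists, even with complex roots and switching. When a formula exists, it can be chosen real analytic and compatible with the small control property, although we give no bound on its length. We also exhibit a planar polynomial system that is stabilized by a Lipschitz feedback but by no static feedback expressible by radicals.

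## I. Introduction and Main Result

### A. From Sontag's formula to Cardano's

For a control-affine system with state $u$ and scalar input $v$, the derivative of a CLF is $\dot V=\phi+\beta v$. Artstein [1] proved that a CLF yields a stabilizing feedback, and Sontag [2] wrote one down:
$$v=-\frac{\phi+\sqrt{\phi^2+\beta^4}}{\beta},\qquad v=0\ \text{ if }\beta=0. \tag{1}$$
This function of $(\phi,\beta)$ is real analytic wherever $\dot V$ can be made negative. It has been extended to bounded inputs [3]. Recent constructions handle several affine inequalities through convex minimization [4] or weighted centroids [5].

Less is known when $\dot V$ is polynomial in $v$. Moulay and Perruquetti [6] construct feedbacks in degrees two and three. Belhadjoudja, Krstić, Maghenem and Witrant [7] treat the quadratic, depressed cubic and depressed quartic expressions that arise in boundary control of PDEs with convection. Their cubic controller is Cardano's formula, and inverse optimal versions appear in [8]. They stress that their controllers use only arithmetic operations and roots, and they ask about other structures of $\dot V$.

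This raises a question that does not seem to have been studied. Formulas by radicals for equations stop at degree four. Where do universal controllers by radicals stop?

### B. Controllers by radicals: Framework

Let $\dot V=P(v)$, where $P$ is a real polynomial of degree at most $d$ in $v\in\mathbb R^m$ whose coefficients depend on the state. A decay margin $\alpha(V)$ can be absorbed in $P$. We identify $P$ with its vector of coefficients and set
$$\mathcal K=\{P\text{ convex}\},\qquad \Omega=\{P:\inf P<0\},\qquad \mathcal D=\mathcal K\cap\Omega .$$
The condition $P\in\Omega$ is the CLF condition. Convexity is the property of affine systems that allows admissible inputs to be patched into a continuous feedback. A convex polynomial is affine or has even degree, so we take $d\ge2$ even.

A *universal controller of type $(m,d)$* is a map $k:\mathcal D\to\mathbb R^m$ such that
$$P(k(P))<0\qquad\text{for all }P\in\mathcal D. \tag{2}$$

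We use a narrow notion of formula for existence and a broad one for impossibility.

* A *regular formula* on a set is a finite expression in the variables, real constants, arithmetic operations and positive real roots. All its radicands must be positive, and all its denominators nonzero, on that set. It defines a real analytic function.
* A *radical expression* may contain complex constants and roots of any order. Its *values* at a point are the numbers obtained from all complex determinations of its roots that avoid division by zero. A map is *piecewise radical* if there is a finite list of such expressions for which, at every point, each component of the map is a value of a member of the list.

The second notion puts no restriction on the switching rule. It covers absolute values, maxima, real parts, and the formulas of Cardano and Ferrari.

### C. Controllers by radicals: Motivation

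In [7], the leading term of $P$ can always be made negative and dominant. There is then no obstruction in any degree. Indeed, let $P=-v^n+\sum_{i<n}a_iv^i$ and $\sigma=\sum|a_i|>0$. The input $v=\sigma+\sigma^{1/2^n}$ gives $P(v)<0$, as one checks separately for $v\ge1$ and $v<1$.

The situation changes when large inputs are harmful. This occurs for the convections $-u_x$ and $-(u^3)_x$ in [7, Remark 1], which make $\dot V$ convex in $v$. The admissible inputs may then form an arbitrarily small set. Still, (2) is an inequality, and it can be easier than finding a root or a minimizer. For example, the minimizer of $P=\phi+\beta v+v^4$ is a cube root, whereas
$$P\Big(-\frac{4\phi}{3\beta}\Big)=\frac\phi3\Big(\frac{256\,\phi^3}{27\,\beta^4}-1\Big).$$
For $\phi>0$, this is negative exactly when $\inf P<0$.

Galois obstructions to exact optimization, such as Bajaj's [9], therefore do not settle our question. The closest algebraic result we know is due to Slot, Steurer and Wiedmer [10, Appendix C]. They show that a univariate convex quartic over $\mathbb Q$ with minimum zero has a rational minimizer, and that a sextic need not. Our Lemmas 1 and 4 develop this observation.

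### D. Main result

Let $\|\cdot\|$ be the maximum norm. For $P\in\mathcal D$, put
$$\rho(P)=\inf\{\|v\|:P(v)<0\},\qquad \omega(P)=|P(0)|+\|\nabla P(0)\|+\sqrt{\rho(P)}+\rho(P)^2 .$$

**Theorem 1.** *Let $m\ge1$, and let $d\ge2$ be even.*

**(S)** *If $d=2$ or $(m,d)=(1,4)$, some universal controller is a regular formula on $\mathcal D$ that uses only square roots.*

**(C)** *If $(m,d)\in\{(1,6),(1,8),(2,4)\}$, some universal controller is a regular formula on $\mathcal D$ that uses only square and cube roots. Every piecewise radical universal controller requires a root of order divisible by three.*

**(A)** *In all other cases, no universal controller is piecewise radical.*

*In cases (S) and (C), the formula can be chosen so that $\|k(P)\|<\omega(P)$ on $\mathcal D$.*

| | $d=2$ | $d=4$ | $d=6,8$ | $d\ge10$ |
|---|---|---|---|---|
| $m=1$ | square roots | square roots | cube roots | impossible |
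| $m=2$ | square roots | cube roots | impossible | impossible |
| $m\ge3$ | square roots | impossible | impossible | impossible |

These formulas have the regularity of (1). Suppose that $\dot V=P_u(v)$ depends smoothly on $u$, with $P_0=0$ and $P_u\in\mathcal D$ for $u\ne0$. Then $k(P_u)$ is smooth off the origin and makes $\dot V$ negative there. Under the small control property, that is, if $\rho(P_u)\to0$ as $u\to0$, it tends to zero at the origin.

The obstruction is also present in a single system, whatever Lyapunov function is used for the design.

**Theorem 2.** *Consider*
$$\dot u=\Big[\big(v^5+|u|^4(v-u_1)\big)^2-|u|^{12}\Big]u,\qquad u\in\mathbb R^2,\ v\in\mathbb R. \tag{3}$$
*The derivative of $V=|u|^2/2$ is convex in $v$. The origin is globally asymptotically stabilized by a Lipschitz feedback that vanishes at the origin and is analytic elsewhere. However, for every piecewise radical feedback $v=k(u)$, and for all but countably many open rays from the origin, no Carathéodory solution starting on the ray tends to the origin.*

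Section II proves the existence statements of Theorem 1, and Section III proves the impossibility statements. Section IV proves Theorem 2 and gives an explicit single-input construction.

## II. Construction of the Universal Controllers

A universal formula must remain valid as the set $\{P<0\}$ becomes arbitrarily thin or moves to infinity. We capture all such degenerations by taking the coefficients in an ordered field with infinitesimals. We first treat polynomials whose minimum is zero, and then reduce the strict inequality to that case. A compactness argument gives finitely many candidate inputs, which we merge into one regular formula.

Throughout this section, $(m,d)$ is of type (S) or (C), and polynomials have degree at most $d$ in at most $m$ variables. An ordered field $L$ is *adequate* if it contains the square roots of its positive elements and, in case (C), the cube roots of its elements. We write $R$ for its real closure, so that $R(i)$ is its algebraic closure. Convexity always refers to $R$.

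By the Tarski–Seidenberg principle, first-order facts about $\mathbb R$ hold over every real closed field [11]. In particular, a convex polynomial that is constant on one line is constant on all parallel lines. We call the direction $h$ of such a line *idle*. Idle directions are the nonzero solutions of $\partial_hP\equiv0$, a linear system over the field of coefficients.

### A. Polynomials whose minimum is zero

**Lemma 1.** *Let $m\le2$ and let $L$ be adequate. Let $Q\in L[v]$ be convex and nonnegative over $R$, with no idle direction. Then any zero $z\in R^m$ of $Q$ lies in $L^m$.*

*Proof.* Two zeros would span a line of zeros, so $z$ is the only zero in $R^m$. Let $Z\subset R(i)^m$ be its Galois orbit over $L$, and let $n=|Z|=[L(z):L]$. Both $Q$ and $\nabla Q$ vanish on $Z$. Complex conjugation fixes exactly one point of $Z$, so $n$ is odd.

In one variable we have $2n\le d$. Hence $n=1$ if $d\le4$, and $n\le3$ if $d\le8$. If $d=2$, then $z$ is the unique solution of the linear system $\nabla Q=0$, so $n=1$.

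Now let $(m,d)=(2,4)$, and suppose that $n\ge5$. Choose $z$ and two conjugate pairs in $Z$. Some nonzero $A\in R[v]$ of degree at most two vanishes at these five points. Suppose that $A$ defines an irreducible conic over $R(i)$. This conic meets $Q=0$ with total multiplicity at least $10>8$, so $A$ divides $Q$ by Bézout's theorem. But a smooth conic with one $R$-point has infinitely many, which contradicts the uniqueness of $z$. Hence $A$ is a product of at most two linear factors, and three of the five points are collinear.

Call a line *rich* if it contains at least three points of $Z$. On a rich line, $Q$ has three double zeros and so vanishes identically. Thus there are at most four rich lines, and none is defined over $R$. By transitivity, every point of $Z$ lies on the same number $b\ge1$ of them. Conjugation pairs off those through $z$, so $b\ge2$.

Each point of $Z$ on a given rich line therefore lies on another rich line, and distinct points give distinct lines. It follows that there are exactly four rich lines, each with exactly three points of $Z$. Counting incidences gives $nb=12$, which is impossible for odd $n\ge5$.

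It remains to exclude $n=3$, which can occur only in case (C). Write $L(z)=L(\theta)$, where $\theta$ has minimal polynomial $t^3+\beta t+q$. This cubic has exactly one root in $R$, because $Z$ has exactly one point in $R^m$. Hence $\Delta=q^2/4+\beta^3/27$ is positive, and
$$\theta=\sqrt[3]{-q/2+\sqrt\Delta}+\sqrt[3]{-q/2-\sqrt\Delta}\ \in L,$$
a contradiction. $\square$

The only irrationality met in this proof is the real form of Cardano's formula used in [7].

### B. Polynomials that take a negative value

The field $L$ need not be dense in $R$, so the next statement does not follow from continuity.

**Proposition 1.** *Let $L$ be adequate and of finite transcendence degree over $\mathbb Q$. If a convex $P\in L[v]$ is nonnegative on $L^m$, then it is nonnegative on $R^m$.*

*Proof.* For $d=2$, homogenize $P$ and diagonalize the resulting quadratic form over $L$. The diagonal entries are nonnegative, which proves the claim. We may therefore assume that $m\le2$.

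We use induction on the transcendence degree. If $L$ is Archimedean, as it is in transcendence degree zero, then $\mathbb Q$ is dense in $R$ and the claim holds. Otherwise, suppose that $P(\mu)<0$ for some $\mu\in R^m$. After an $L$-linear change of variables, we may discard variables so that $P$ has no idle direction.

*Step 1: an absolute value and a projection.* We use standard facts on convex valuations [11, Ch. 10], [12]. The order-convex subrings of $R$ are valuation rings. They form a finite chain, since the transcendence degree is finite. The largest proper one, $\mathcal O$, has rank one. It is therefore the unit ball of a real-valued ultrametric absolute value $|\cdot|_*$, which is trivial on $\mathbb Q$.

We denote reduction modulo the maximal ideal by a bar. Reduction preserves weak inequalities. The residue field $\bar R$ is a real closure of the residue field $\bar L$ of $L$. The field $\bar L$ is adequate, and its transcendence degree is smaller than that of $L$.

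Extend the absolute value to $R(i)$ by $|a+ib|_*=\max(|a|_*,|b|_*)$, and let $F\subset R$ be the topological closure of $L$. Then $F$ has the same residue field and value group as $L$, and $P\ge0$ on $F^m$.

The field $F$ is algebraically closed in its completion, so irreducible polynomials over $F$ remain irreducible there. Consequently, elements conjugate over $F$ have the same absolute value. Let $\pi z$ be the mean of the conjugates of $z$ over $F$. This normalized trace is an $F$-linear projection $R(i)\to F$. It satisfies
$$|\pi z|_*\le|z|_*,\qquad |a-z|_*=\max\big(|a-\pi z|_*,\,|z-\pi z|_*\big)\quad(a\in F). \tag{4}$$
The identity follows by applying the inequality to $a-z$.

Apply $\pi$ to each coordinate of $\mu$. We have $P(\pi\mu)>0$. Otherwise $\pi\mu$ would minimize $P$ on $F^m$, the gradient would vanish there, and convexity would give $P\ge0$ on $R^m$. After translating and rescaling over $F$, we may thus assume that
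$$P\in F[v],\qquad P(0)=1,\qquad \pi\mu=0. \tag{5}$$

*Step 2: a norm adapted to $P$.* Let $P_j$ be the homogeneous parts of $P$, and put
$$N(h)=\max_{1\le j\le d}|P_j(h)|_*^{1/j},\qquad h\in R^m .$$
Then $N(ah)=|a|_*N(h)$, the values of $N$ lie in $|R|_*$, and $N(h)>0$ for $h\ne0$. Also, $N(h)\le1$ exactly when $t\mapsto P(th)$ has its coefficients in $\mathcal O$.

Let $N(h),N(h')\le1$ and $p(t)=P(t(h+h'))$. Convexity gives
$$2-p(-t)\le p(t)\le\tfrac12P(2th)+\tfrac12P(2th').$$
Hence $p(t)\in\mathcal O$ for all rational $t$, and interpolation gives $N(h+h')\le1$. Thus $N$ is an ultrametric norm.

We next show that $N(h)\in|F|_*$ for $h\in F^m\setminus\{0\}$. Choose $c\in R$ with $|c|_*=N(h)$. The reduction of $t\mapsto P(th/c)$ is convex and nonconstant. Its degree $j$ therefore lies in $\{1,2,4,6,8\}$, and $j=6$ occurs only in case (C). We have $N(h)=|P_j(h)|_*^{1/j}$, which belongs to $|F|_*=|L|_*$ because $L$ is adequate.

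*Step 3: adapted coordinates.* We claim that, after an $F$-linear change of variables,
$$N(h)=\max_l|h_l|_*\qquad\text{for all }h\in F^m. \tag{6}$$
In one variable this follows from Step 2.

In two variables, we first show that $a\mapsto N(a,1)$ attains its minimum on $F$. Let $z_1,\dots,z_r\in R(i)$ be the roots of the nonzero polynomials among the $P_j(\cdot,1)$. If there are no roots, the function is constant. Otherwise, given $a\in F$, let $a'$ be a point nearest to $a$ among the $\pi z_l$. Then $|a'-\pi z_l|_*\le|a-\pi z_l|_*$ for all $l$. By (4), $|a'-z_l|_*\le|a-z_l|_*$, and hence $N(a',1)\le N(a,1)$. The minimum is therefore attained at one of the points $\pi z_l$, say $a_0$.

Rescale $(1,0)$ and $(a_0,1)$ over $F$ to vectors $e_1,e_2$ of norm one. For $h_1,h_2\in F$, minimality gives $N(h_1e_1+h_2e_2)\ge|h_2|_*$. The ultrametric inequality then gives $N(h_1e_1+h_2e_2)\ge|h_1|_*$, as well as the upper bound in (6). This proves the claim. Condition (5) is preserved because $\pi$ is $F$-linear.

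*Step 4: reduction.* By (6), $P$ maps $\mathbb Q^m$ into $\mathcal O$, so its coefficients lie in $\mathcal O$. Its reduction $\bar P\in\bar L[v]$ is convex and nonnegative on $\bar L^m$. By induction, it is nonnegative on $\bar R^m$.

The polynomial $\bar P$ has no idle direction. Otherwise it would have one in $\bar L^m$. A lift $h\in F^m$ of this direction would satisfy $N(h)<1=\max_l|h_l|_*$, contrary to (6).

Next, $\mu\in\mathcal O^m$. Otherwise, write $\mu=ch$ with $c>0$, $|c|_*>1$, $h\in\mathcal O^m$ and $\bar h\ne0$. For $0\le t\in\mathcal O$, the point $th$ lies between $0$ and $\mu$, so $P(th)\le1$. Then $0\le\bar P(t\bar h)\le1$ on a half-line, and $\bar h$ would be idle.

It follows that $\bar P(\bar\mu)=0$. By Lemma 1, $\bar\mu\in\bar L^m$. Choose $\sigma\in F^m$ with $|\sigma_l-\mu_l|_*<1$ for all $l$. By (4) and (5),
$$|\sigma_l|_*=|\pi(\sigma_l-\mu_l)|_*<1 .$$
Thus $\bar\mu=0$, which contradicts $\bar P(0)=1$. $\square$

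### C. Small controls

Define the convex set
$$S(P)=\{v:P(v)<0,\ \|v\|<\omega(P)\}.$$
This definition makes sense over any real closed field.

**Lemma 2.** *Let $L$ be as in Proposition 1. If $P\in L[v]$ is convex and takes a negative value on $R^m$, then $S(P)$ meets $L^m$.*

*Proof.* We first prove the following claim, by induction on the number of variables. If $r\in L$ and $P(w)<0$ for some $w\in R^m$ with $\|w\|\le r$, then such a point exists in $L^m$.

With no variables there is nothing to prove. Otherwise, Proposition 1 gives $x\in L^m$ with $P(x)<0$. If $\|x\|\le r$, we are done. If not, the segment from $w$ to $x$ meets a face $v_l=\pm r$ of the cube at a point where $P<0$. We apply the induction hypothesis to the restriction of $P$ to that hyperplane.

It remains to find $r\in L$ with $\rho<r<\omega$. If $\rho=0$, take $r=\omega/2$. This is positive, since $P(0)=0$ and $\nabla P(0)=0$ would imply $P\ge0$. If $\rho$ lies between two positive rationals, a rational $r$ works, because $\sqrt\rho+\rho^2\ge\frac32\rho$.

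Otherwise, $\rho$ is a positive infinitesimal or is infinitely large. In a polynomial equation for $\rho$ over $L$, the two largest terms have comparable magnitudes. Hence $\rho^n/a$ lies between two positive rationals for some $n\ge1$ and some $a\in L$ with $a>0$. Take $r=a^\gamma\in L$, where $\gamma$ is a dyadic rational. Choose $n\gamma\in(\frac12,1)$ in the first case and $n\gamma\in(1,2)$ in the second. $\square$

### D. Finitely many candidates

A *candidate* is an $m$-tuple of expressions in the coefficients of $P$ and rational constants. The permitted operations are $+,-,\times$, $1/z$, $\sqrt{|z|}$ and, in case (C), the real cube root. A candidate $c$ *succeeds* at $P$ if no zero is inverted in its evaluation and $c(P)\in S(P)$. This is a first-order condition on $P$.

We claim that there are finitely many candidates such that one of them succeeds at each $P\in\mathcal D$. Suppose not. The compactness theorem of first-order logic then gives a real closed field $R^*$, and a polynomial $P$ over $R^*$ satisfying the definition of $\mathcal D$, at which every candidate fails.

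The values at $P$ of all the permitted scalar expressions form an adequate field $L$ of finite transcendence degree. Its algebraic closure $R$ in $R^*$ is real closed, and first-order statements transfer between $R$ and $R^*$. By Lemma 2, $S(P)$ contains a point of $L^m$. This point is the value of a successful candidate, a contradiction.

Fix such candidates $c_1,\dots,c_J$, and let $U_j\subset\mathcal D$ be the set where $c_j$ succeeds. We may assume that each $U_j$ is nonempty.

The function $\rho$ is lower semicontinuous on $\mathcal D$, because there $\{P\le0\}$ is the closure of $\{P<0\}$. Thus the graph of $S$ is open in $\mathcal D\times\mathbb R^m$. Each $U_j$ is therefore semialgebraic and relatively open in the closed set $\mathcal K$.

### E. One regular formula

We use three results of real algebraic geometry [11, §§2.6–2.7].

1. An open semialgebraic set is a finite union of sets $\{f_1>0,\dots,f_r>0\}$, with polynomials $f_l$.
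2. A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth.
3. (Mostowski.) On any open semialgebraic set there is a positive regular formula, using only square roots, that tends to zero at every boundary point.

By the first result, we can write $U_j=\mathcal K\cap\bigcup_p\bigcap_l\{f_{jpl}>0\}$. The function
$$w_j=\sum_p\prod_l\Big(f_{jpl}+\sqrt{f_{jpl}^2}\Big)$$
is continuous, positive on $U_j$, and zero on $\mathcal K\setminus U_j$.

For $\delta>0$, define $c_j^\delta$ and $w_j^\delta$ by making the replacements
$$\frac1z\to\frac z{z^2+\delta^2},\qquad \sqrt{|z|}\to\sqrt{\sqrt{z^2+\delta^2}},\qquad \sqrt[3]z\to\frac z{\sqrt[3]{z^2+\delta^2}} .$$
The results are regular formulas for all $P$ and all $\delta>0$, and $w_j^\delta>0$. Set
$$\boxed{\;k^\delta=\frac{\sum_j\lambda_j^\delta\,c_j^\delta}{\sum_j\lambda_j^\delta},\qquad \lambda_j^\delta=\frac{w_j^\delta}{1+c_j^\delta\cdot c_j^\delta}\;} \tag{7}$$

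Let $(P,\delta)\to(P_0,0)$ with $P_0\in\mathcal D$. If $P_0\in U_j$, then $c_j^\delta(P)\to c_j(P_0)$ and $\lambda_j^\delta$ has a positive limit. If $P_0\notin U_j$, then $w_j^\delta\to0$, so both $\lambda_j^\delta$ and $\lambda_j^\delta c_j^\delta$ tend to zero. Hence $k^\delta(P)$ tends to a convex combination of points of $S(P_0)$, which lies in $S(P_0)$.

It follows that $(P_0,0)$ is not in the closure of the semialgebraic set
$$B=\{(P,\delta)\in\mathcal D\times(0,\infty):k^\delta(P)\notin S(P)\}.$$
Thus $\delta_*(P)=\min\{1,\operatorname{dist}((P,0),B)\}$ is positive, continuous and semialgebraic on $\mathcal D$.

Let $w$ be Mostowski's formula for $\Omega$. The set $\{(P,1/w(P)):P\in\mathcal D\}$ is closed. Applying the second result to $1/\delta_*$ on this set gives an integer $M$ such that
$$\delta(P):=\frac1{M\big(1+|P|^2+w(P)^{-2}\big)^M}<\delta_*(P)\qquad\text{on }\mathcal D,$$
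where $|P|^2$ is the sum of the squared coefficients.

Then $k(P)=k^{\delta(P)}(P)$ is a regular formula on $\mathcal D$. It uses only the permitted roots, and $k(P)\in S(P)$. This proves the existence statements of Theorem 1. $\square$

**Remark 1.** The proof does not bound the length of the formula, but one can be found by a terminating search. By transfer, its constants may be taken real algebraic. One can then enumerate all formulas and test each by Tarski's decision procedure.

**Remark 2.** Hilbert [13] proved that all nonnegative polynomials of type $(m,d)$ are sums of squares exactly when $m=1$, $d=2$ or $(m,d)=(2,4)$. Cases (S) and (C) form this list, cut off after degree eight. Our proof does not use Hilbert's theorem.

## III. Obstructions to Universal Controllers

We shrink the set of admissible inputs to a point. A universal controller must converge to that point, and we show that passing to the limit cannot create a new Galois group.

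### A. Limits of radical expressions

**Lemma 3.** *Consider finitely many radical expressions in one variable $t$. Let $K\subset\mathbb C$ be a field containing their constants and all roots of unity. Let $\varepsilon_\nu\to0$ be transcendental over $K$, and let $y_\nu$ be a value of one of the expressions at $\varepsilon_\nu$. If $y_\nu\to y\in\mathbb C$, then $y$ lies in a finite Galois extension of $K$ with solvable group. Every prime dividing the order of this group divides the order of one of the roots used.*

*Proof.* Evaluate all subexpressions, with all determinations, in an algebraic closure of $K(t)$. Their values generate a finite Galois extension $E$ of $K(t)$. It is a tower of cyclic extensions whose degrees divide the orders of the roots. Its group $\Gamma$ therefore has the two stated properties.

The final values $\eta_1,\dots,\eta_r$ are permuted by $\Gamma$. Choose $c\in K(t)$ such that
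$$A(t,Y)=c(t)\prod_j(Y-\eta_j)$$
lies in $K[t,Y]$ and is not divisible by $t$. The isomorphism $K(t)\to K(\varepsilon_\nu)$ extends to algebraic closures, so $A(\varepsilon_\nu,y_\nu)=0$. Hence $y$ is a root of the nonzero polynomial $A(0,Y)$.

Extend the $t$-adic valuation to $E$, with residue field $\bar E$. By Gauss's lemma, $A$ is a unit times a product of primitive linear polynomials in $Y$ over the valuation ring. Thus $A(0,Y)$ splits over $\bar E$. The extension $\bar E/K$ is Galois, and its group is the quotient of the decomposition subgroup of $\Gamma$ by the inertia subgroup [14, Ch. I, §7]. The Galois group of $A(0,Y)$ is therefore a subquotient of $\Gamma$, and it inherits both properties. $\square$

### B. Five convex families

For $n\in\{3,5\}$ and real $s$, let $z_n(s)$ be the unique real root of
$$q_n(x)=x^n+x-s .$$

**Lemma 4.** *Take $n=3$ for the types $(1,6)$ and $(2,4)$, and $n=5$ for the types $(1,10)$, $(2,6)$ and $(3,4)$. For each of these types there is $P_s\in\mathbb Q[s,v]$ with the following properties for all small $|s|$. It is convex and nonnegative in $v$, it has exactly one real zero, and the first coordinate of that zero is $z_n(s)$.*

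*Proof.* For $m=1$, take $P_s=q_n^2$. We have
$$\tfrac12(q_3^2)''=15x^4+12x^2-6sx+1,\qquad \tfrac12(q_5^2)''=45x^8+30x^4-20sx^3+1 . \tag{8}$$
Both are positive for $|s|\le1$. For the first, the quadratic part has negative discriminant. For the second, the arithmetic–geometric mean inequality gives $30x^4+1\ge4\cdot10^{3/4}|x|^3$, and $4\cdot10^{3/4}>20$.

In the other cases, take $P_s=Mh+|g|^2$, where $M$ is a large integer and $g,h$ are as follows.

| type | $g$ | $f$ | $h$ |
|---|---|---|---|
| $(2,4)$ | $(y-x^2,\ xy+x-s)$ | $x^2+y^2-sx$ | $f^2$ |
| $(2,6)$ | $(y-x^3,\ x^2y+x-s)$ | $x^2+y^2-sx$ | $(1+x^2+y^2)f^2$ |
| $(3,4)$ | $(y-x^2,\ w-xy,\ yw+x-s)$ | $x^2+y^2+w^2-xw-sx$ | $f^2$ |

The equations $g=0$ say that $q_n(x)=0$ and that the other coordinates are prescribed powers of $x$. At such a point, $f=xq_n(x)=0$. This proves the statement about the zero.

For convexity, first let $s=0$. Then $f$ is a positive definite quadratic form, and $h$ equals $f^2$ or $f^2+f^3$. Hence
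$$\nabla^2h\succeq c\,(|v|^2+|v|^{d-2})I$$
for some $c>0$. Since $g(0)=0$ and $Dg(0)$ is a permutation matrix, $\nabla^2|g|^2\succeq I$ near the origin. Everywhere, $\nabla^2|g|^2\succeq-C(1+|v|^{d-2})I$. For $M$ large, these bounds give
$$\nabla^2P_0\succeq c'(1+|v|^{d-2})I,\qquad c'>0 .$$
For $|s|\le1$, the Hessian of $P_s-P_0$ has norm at most $C'|s|(1+|v|^{d-2})$. Thus $P_s$ is convex for small $|s|$. $\square$

### C. End of the proof of Theorem 1

Let $k$ be a piecewise radical universal controller of one of the five types in Lemma 4. Let $K_0\subset\mathbb C$ be a countable algebraically closed field containing its constants. Choose a small real $s\notin K_0$, and put $K=K_0(s)$.

The polynomial $x^n+x$ has $n-1$ distinct critical values. By Hilbert's theorem on such polynomials [15, §4.4], the Galois group of $q_n$ over $K$ is the symmetric group $S_n$.

Choose positive $\varepsilon_\nu\to0$ that are transcendental over $K$. Then $P_s-\varepsilon_\nu\in\mathcal D$. Since $P_s$ is convex with a unique zero, the sets $\{P_s<\varepsilon_\nu\}$ shrink to that zero. By (2), the first component of $k$ satisfies
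$$k_1(P_s-\varepsilon_\nu)\to z_n(s).$$

We now apply Lemma 3. For $n=3$, the limit has degree three over $K$, so some root has order divisible by three. For $n=5$, we obtain a contradiction, because $S_5$ is not solvable.

A polynomial of type $(m,d)$ is also one of type $(m',d')$ whenever $m'\ge m$ and $d'\ge d$. The argument uses only the first coordinate, so it applies to these larger types as well. This covers $(1,8)$ and all the types in (A). $\square$

## IV. Examples

### A. A system with no stabilizer by radicals

*Proof of Theorem 2.* Write $u=r\theta$ with $r>0$ and $|\theta|=1$, and put $s=\theta_1$. Away from the origin, (3) becomes
$$\dot\theta=0,\qquad \dot r=r^{11}\big(q_5(v/r)^2-r^2\big). \tag{9}$$
By (8), $\dot V=r\dot r$ is convex in $v$. The feedback $v=|u|\,z_5(u_1/|u|)$ is analytic off the origin and positively homogeneous of degree one, hence Lipschitz. It gives $\dot u=-|u|^{12}u$.

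Now let $k$ be piecewise radical, with constants in a countable algebraically closed field $K_0$. For all but countably many $\theta$, we have $s\notin K_0$. The field $K=K_0(\theta_1,\theta_2)$ then has degree at most two over $K_0(s)$. The Galois group of $q_5$ over $K$ therefore contains $A_5$, so it is transitive and not solvable.

Suppose that a solution on this ray tends to the origin, in finite or infinite time. For every $r_0>0$, the times at which $0<r<r_0$ and $\dot r<0$ form a set of positive measure. On each level set of $r$, we have $\dot r=0$ almost everywhere. Since only countably many numbers are algebraic over $K$, equation (9) yields $r_\nu\to0$, transcendental over $K$, such that
$$\big|q_5\big(k(r_\nu\theta)/r_\nu\big)\big|<r_\nu .$$
Hence $k(r_\nu\theta)/r_\nu\to z_5(s)$, which contradicts Lemma 3. $\square$

### B. An explicit single-input construction

With switching and complex roots allowed, there is a short explicit construction for one input, and it needs no convexity. It also explains why the obstruction begins at degree ten: the inequality reduces to equations of half the degree.

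**Proposition 2.** *On the set of real univariate polynomials of degree at most $d$ that take a negative value, a piecewise radical map $k$ with $P(k(P))<0$ exists if and only if $d\le9$.*

*Proof.* Necessity follows from Theorem 1. Let $P=\sum_{l\le e}a_lv^l$ with $a_e\ne0$ and $e\le9$. If $P$ is negative near $+\infty$ or $-\infty$, then one of the inputs $\pm(1+\sum_l|a_l/a_e|)$ works.

Otherwise $e\le8$, and $P<0$ between two consecutive real roots $r_1<r_2$. Let $G$ be the monic square-free part of $P$, and let $n$ be its degree. If $n\le4$, take $(r_1+r_2)/2$.

If $n\ge5$, we use the rational reconstruction step of the Euclidean algorithm. Choose a real $T\ne0$ of degree at most three such that the remainder $H$ of $TG'$ modulo $G$ has degree at most four. This imposes at most three linear conditions on four coefficients. We have $H\ne0$, because $G$ and $G'$ are coprime. Moreover,
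$$(HT)(r_l)=T(r_l)^2G'(r_l),\qquad G'(r_1)G'(r_2)<0 .$$
Thus $H$ or $T$ has a root $y\in[r_1,r_2]$. Both have degree at most four, so $y$ is given by radicals.

Let $b$ be the sum of the absolute values of the coefficients of $G$. It bounds all the complex roots of $G$. Hence
$$\eta=\frac{|\operatorname{disc}G|}{3(2b)^{n(n-1)-1}}$$
satisfies $0<\eta\le(r_2-r_1)/3$, and one of $y\pm\eta$ lies in $(r_1,r_2)$. Finally, $G$, $T$, $H$ and $\eta$ can be chosen piecewise rational in the coefficients of $P$. $\square$

## V. Conclusion

We determined all pairs $(m,d)$ for which convex polynomial Lyapunov derivatives admit a universal controller by radicals. In this class, the square roots of Sontag and the real cube roots of Cardano achieve everything that radicals can achieve, and they do so with a real analytic formula. No formula exists from degree ten with one input, from degree six with two inputs, or from degree four with three or more.

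Theorem 1 concerns the pointwise Lyapunov inequality with all coefficients free. It does not address well-posedness of PDE closed loops, and structured subfamilies may admit formulas outside cases (S) and (C). It would be useful to find short regular formulas in the three Cardano cases, and to classify the subfamilies that arise from particular convection terms.
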